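# Horizon-Free Data Augmentation in Causal Models and $G$-Causal Adapters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations a causal generative model needs before every Lipschitz causal optimization problem can be solved on its output. We consider finite-state structural causal models on a tree whose marginal probabilities are bounded below. The maximum likelihood model reproduces all optimal values with error $O(\sqrt{s/n})$, where $n$ is the sample size and $s$ is the Strahler number of the tree. This rate is minimax optimal on every tree. A chain has $s=1$, so for time-inhomogeneous Markov data the number of sample paths needed is independent of the horizon, with no mixing assumption. The $G$-causal Wasserstein distance cannot explain this, since its minimax rate is $\sqrt{\ell/n}$, where $\ell$ is the depth. We also construct an adapter that turns a real observation, online, into an exact sample of the fitted model while changing few entries. It transfers policies trained on synthetic data to real data, uniformly over upstream interventions.

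## 1 Introduction

Generative data augmentation is meant for situations with few observations, each of which may contain many variables. A typical dataset has a modest number $n$ of paths, observed on a large number $d$ of dates. One fits a generative model and then solves hedging, trading or prediction problems on its output.

Visentin and Cheridito (2025) justify this practice for models that respect a causal graph $G$. They show that causal optimization problems are continuous in the $G$-causal Wasserstein distance $W_G$, and that the Kullback–Leibler divergence controls $W_G$. Their constant is of order $2^d$, and their results do not involve the sample size. This leaves open the question on which the method depends: *how many observations are needed, and how does that number depend on the graph?*

The available guarantees deteriorate as the model grows. Sample average approximation of multistage programs has bounds that are exponential in the horizon (Shapiro and Nemirovski, 2005), and recombining Markov samples makes them polynomial (Park and Hanasusanto, 2024). Rates in adapted Wasserstein distance have horizon-dependent constants (Backhoff et al., 2022; Acciaio et al., 2025). Learning in total variation takes order $d$ observations even for independent bits (Canonne et al., 2017). Order $\log d$ observations suffice for low-order marginals of tree models (Bresler and Karzand, 2020), but a multistage loss depends on the whole path. Horizon-free bounds in reinforcement learning (Li et al., 2021; Zhang et al., 2022) allow controlled dynamics, but use the same transition kernel at every date.

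We answer the question for finite-state models on trees under an overlap condition, with a different unknown mechanism at every vertex. The answer is the Strahler number $s\le\log_2(d+1)$, which measures how often the tree branches in a balanced way. On a chain, likelihood training therefore succeeds with a bounded number of paths, even when no estimator is accurate in $W_G$.

**Contributions.**

- We prove that the maximum likelihood model approximates the values of all Lipschitz causal optimization problems simultaneously, with error $O(\sqrt{s/n})$ (Theorem 3.4).
- We prove that this rate is optimal on every tree, and that the minimax rate for $W_G$ is $\sqrt{\ell/n}$ (Theorems 3.4 and 3.5). On a chain, the two sample complexities differ by a factor of order $d$.
- We construct a task-independent adapter that transfers policies, and not only values, from synthetic to real data at the same rate (Theorem 4.3).
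- We deduce a regret bound that is uniform over tasks and upstream interventions (Corollary 4.4).

## 2 Background

**Notation.** Throughout, $G$ is a sorted DAG on $V=\{1,\dots,d\}$ in which every vertex has at most one parent. We write $i^-$ for the parent of $i$. Roots are given a dummy parent $0$, which has a single state. The set $\mathrm{An}(i)$ consists of $i$ and its ancestors. A set $B\subseteq V$ is *ancestral* if it contains $\mathrm{An}(i)$ for each $i\in B$.

Variables take values in a finite set $\mathcal X$. We fix weights $w_i\ge0$ with $\sum_iw_i=1$ and set
$$|x-y|_w=\sum_{i\in V}w_i\,1_{\{x_i\ne y_i\}}.$$
The total weight of $i$ and its descendants is $\bar w_i$. Measures are row vectors, $\mathbf 1$ is a column of ones, and inequalities between vectors or matrices are entrywise.

### 2.1 Structural causal models on trees

A *model* is a $G$-compatible law $\mu(x)=\prod_iP_i(x_{i^-},x_i)$. Its marginal at $i$ is $\mu_i$, with support $S_i$.

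**Assumption 2.1 (Overlap).** There is $p>0$ such that $\mu_i(x)\ge p$ for all $i\in V$ and $x\in S_i$.

The assumption concerns marginals only. The mechanisms $P_i$ may be deterministic, have arbitrarily small entries, and vary arbitrarily with $i$.

Given $n$ independent observations, the *edge count* $N_i(x,z)$ is the number of observations with $(X_{i^-},X_i)=(x,z)$. The *maximum likelihood model* $\hat\mu$ has mechanisms
$$\hat P_i(x,z)=\frac{N_i(x,z)}{\sum_{z'}N_i(x,z')}.$$
Its marginals $\hat\mu_i$ are the empirical frequencies, so undefined rows are never used. Sampling it by conditional quantile maps is the finite-state counterpart of a $G$-causal normalizing flow.

**Definition 2.2 (Depth and Strahler number).** The depth $\ell$ is the largest number of vertices on a directed path. A leaf has Strahler number $1$. Any other vertex has the largest Strahler number among its children, increased by one if that maximum is attained at least twice (Strahler, 1952). We write $s$ for the largest Strahler number in $G$.

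Join each non-leaf vertex to one child of largest Strahler number. This partitions $V$ into directed paths, which we call *branches*. Passing to any other child strictly lowers the Strahler number, so each set $\mathrm{An}(i)$ meets at most $s$ branches.

Conversely, at or below a vertex of number $k\ge2$ there is a vertex with two children of number $k-1$. Hence $G$ contains a subdivided complete binary tree with $2^{s-1}$ leaves, and $s\le\log_2(d+1)$.

**Remark 2.3 (Other DAGs).** Any sorted DAG reduces to this setting by grouping variables. Add edges until the parents $\mathrm{PA}(i)$ of every vertex are pairwise adjacent. Let $i^-$ be the largest parent, and put $B_i=\{i\}\cup\bigcup_{j:\,j^-=i}\mathrm{PA}(j)$. Then $B_i\setminus\{i\}\subseteq\mathrm{PA}(i)\subseteq B_{i^-}$, so the vectors $X_{B_i}$ form a model on the forest with edges $(i^-,i)$. Our upper bounds apply to this model, with ancestors taken in the forest and overlap imposed on the grouped variables.

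### 2.2 The $G$-causal Wasserstein distance

A coupling of two models is *$G$-bicausal* if the pairs $(X_i,Y_i)$ form a model on $G$ whose mechanisms couple the two given mechanisms (Cheridito and Eckstein, 2025, Corollary 3.5). We let $W_G(\mu,\nu)$ be the infimum of $\mathbb E|X-Y|_w$ over these couplings.

## 3 Robust optimization from small samples

**Definition 3.1 (Causal optimization problem).** A problem has finitely many actions $a=(a_j)$, possibly none. Each action has a finite range and an ancestral information set $B_j$. The loss $Q$ is real-valued and satisfies
$$|Q(x,a)-Q(y,a)|\le|x-y|_w\qquad\text{for all }x,y,a.$$
A *policy* is a map $h(x)=(h_j(x_{B_j}))_j$. The *value* of the problem and the *decision distance* are
$$\mathcal V_Q(\mu)=\min_h\mathbb E^\mu[Q(X,h(X))],\qquad \Delta(\mu,\nu)=\sup_Q|\mathcal V_Q(\mu)-\mathcal V_Q(\nu)|,$$
where the supremum runs over all problems.

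No convexity, additivity or regularity in the actions is required. On a chain, these are the multistage stochastic programs with Lipschitz loss. The problems of Visentin and Cheridito (2025), with target set $T$, correspond to a single action that observes $\mathrm{PA}(T)$ and its ancestors. Problems without actions show that $\Delta$ dominates the ordinary Wasserstein distance.

**Definition 3.2 (Causal simulation).** A *causal simulation of $\nu$ from $\mu$* is a family of maps $Y_i=g_i(X_{\mathrm{An}(i)},\xi)$ such that $Y\sim\nu$ when $X\sim\mu$ and the random seed $\xi$ is independent of $X$. Its *cost* is $\mathbb E|X-Y|_w$.

Causal simulations can be composed, and we also use the term for processes with other finite state spaces. The next lemma is the usual randomization argument of Blackwell and Le Cam.

**Lemma 3.3.** If $\nu$ can be causally simulated from $\mu$ at cost $\varepsilon$, then $\mathcal V_Q(\mu)\le\mathcal V_Q(\nu)+\varepsilon$ for every $Q$. In particular, $\Delta\le W_G\le1$ on models.

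*Proof.* Let $h$ be optimal for $\nu$. For each fixed $\xi$, the map $h\circ g(\cdot,\xi)$ is a policy, because information sets are ancestral. Hence
$$\mathcal V_Q(\mu)\le\mathbb E\,Q(X,h(Y))\le\mathbb E\,Q(Y,h(Y))+\varepsilon.$$
A $G$-bicausal coupling gives causal simulations in both directions. ∎

**Theorem 3.4 (Accuracy of likelihood training).** Under Assumption 2.1, for all weights $w$ and all $n\ge1$,
$$\mathbb E\,\Delta(\mu,\hat\mu)\le\frac{2}{p^2}\sqrt{\frac sn},\qquad\qquad \mathbb E\,W_G(\mu,\hat\mu)\le\frac1{2p^2}\sqrt{\frac\ell n}.$$

*Proof.* See Appendix B.1.

The supremum over $Q$ is inside the expectation, so the task may be chosen after seeing the data. Both bounds have the optimal dependence on the graph and on the sample size.

**Theorem 3.5 (Matching lower bounds).** Let $\mathcal M$ be the set of binary models on $G$ with overlap $p=1/4$. There is a universal constant $c>0$ such that, for every $G$ and $n$,
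$$\sup_w\inf_{\tilde\mu}\sup_{\mu\in\mathcal M}\mathbb E\,\Delta(\mu,\tilde\mu)\ge c\min\Big\{1,\sqrt{\tfrac sn}\Big\},$$
$$\sup_w\inf_{\tilde\mu}\sup_{\mu\in\mathcal M}\mathbb E\,W_G(\mu,\tilde\mu)\ge c\min\Big\{1,\sqrt{\tfrac \ell n}\Big\}.$$
The infima run over all estimators based on $n$ observations, required to be $G$-compatible in the second bound. On a chain, both bounds hold with uniform weights.

*Proof.* See Appendix B.2.

For a fixed horizon, two-way causal simulation and bicausal coupling define the same topology (Backhoff-Veraguas et al., 2020). The following example illustrates why they differ statistically.

**Example 3.6.** Take a binary chain with $X_1$ uniform, state $1$ absorbing, and probability $1/(2d)$ of a jump from $0$ to $1$ at each date. Let $d$ be much larger than $n$. The fitted model permits jumps on at most $n$ dates, so $\mathrm{KL}(\mu\,|\,\hat\mu)=\infty$.

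A real jump will usually occur on some other date. Under a bicausal coupling the synthetic path cannot react, since its jump probability is prescribed given the history of *both* paths. A causal simulation only prescribes that probability given the synthetic history. It can therefore answer the real jump at a later permitted date.

## 4 Proposed method: $G$-causal adapters

In a general model, rare transitions occur on many time scales and interact with frequent ones. We handle all of them by storing the estimation errors in a bounded buffer, where they can cancel, and paying only for the overflow.

The construction draws on several earlier ideas. The buffer is a form of error feedback, as in sigma-delta quantization. Lemma A.1 is related to the weight lemma for regular branching programs of Braverman et al. (2014). Lemma A.4(a) uses the intertwining construction of Rogers and Pitman (1981) and Diaconis and Fill (1990). Adding the test point to a calibration sample is borrowed from conformal prediction (Vovk et al., 2005).

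**Definition 4.1 (Noisy copy).** A random model $\hat\mu$ is an *$n$-noisy copy* of $\mu$ if the following holds with $\mathcal G_i=\sigma(\hat P_1,\dots,\hat P_i)$. Whenever $\hat\mu_{i^-}(x)>0$ and $f$ is a function with $P_if(x)=0$,
$$\mathbb E[\hat P_if(x)\mid\mathcal G_{i-1}]=0,\qquad \mathbb E[(\hat P_if(x))^2\mid\mathcal G_{i-1}]\le\frac{P_i(f^2)(x)}{n\,\hat\mu_{i^-}(x)}.\tag{1}$$

In particular, the rows of $\hat P_i$ are conditionally unbiased, and $\hat\mu_i$ is supported in $S_i$.

To price a disagreement at vertex $i$, we let two copies of $\mu$ run independently until they meet. For $z,z'\in S_i$, define recursively $D_i(z,z)=0$ and
$$D_i(z,z')=w_i+\sum_{j:\,j^-=i}\ \sum_{u,u'}P_j(z,u)P_j(z',u')D_j(u,u')\qquad(z\ne z').\tag{2}$$
Each $D_i$ is symmetric, and $0\le D_i\le\bar w_i$. Put
$$K(\mu)=\sum_{i\in V}\ \sum_{x\in S_{i^-}}\ \sum_{z,z'\in S_i}\frac{P_i(x,z)P_i(x,z')}{\mu_i(z)\mu_i(z')}\,D_i(z,z').$$
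Although $K(\mu)$ is a sum over all vertices, Lemma A.1 shows that $K(\mu)\le p^{-4}$ under overlap.

**The buffer process.** Fix $\eta\in[0,1/2]$ and a realization of $\hat\mu$. We define a finite-state model $U_i=(Y_i,Z_i,J_i)$ on $G$, with $Y_0=Z_0$. The buffer $J_i$ is an antisymmetric matrix on $S_i\times S_i$ satisfying
$$|J_i(z,z')|\le\eta\,\mu_i(z)\mu_i(z').\tag{3}$$
Set $J_i^\circ=0$ if $i$ starts a branch, and $J_i^\circ=P_i^\top J_{i^-}P_i$ otherwise. This matrix satisfies (3), because $\mu_{i^-}P_i=\mu_i$. There are two cases.

1. If $Y_{i^-}\ne Z_{i^-}$, draw $Y_i\sim\hat P_i(Y_{i^-},\cdot)$ and $Z_i\sim P_i(Z_{i^-},\cdot)$ independently. Set $J_i=J_i^\circ$ and $F_i=O_i=0$.

2. If $Y_{i^-}=Z_{i^-}=x$, define the error matrix
$$F_i(z,z')=P_i(x,z)\hat P_i(x,z')-\hat P_i(x,z)P_i(x,z').$$
Obtain $J_i$ by clipping each entry of $J_i^\circ+F_i$ to the range (3). The overflow is $O_i=J_i^\circ+F_i-J_i$. Give $(Z_i,Y_i)=(z,z')$ probability $O_i^+(z,z')$ for $z\ne z'$, and give $(z',z')$ probability $\hat P_i(x,z')-\sum_zO_i^+(z,z')$.

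The last quantity is nonnegative, since $O_i^+(z,z')\le F_i^+(z,z')\le P_i(x,z)\hat P_i(x,z')$. In both cases $Y_i$ has conditional law $\hat P_i(Y_{i^-},\cdot)$, so $Y\sim\hat\mu$.

The appendix shows that $Z$ rarely differs from $Y$, and that $Z$ can be causally exchanged for a nearby sample of $\mu$. This yields the following result, which does not need overlap.

**Theorem 4.2 (Two-way simulation).** Let $\hat\mu$ be an $n$-noisy copy of $\mu$ and let $0<\eta\le1/2$. Then each of $\mu$ and $\hat\mu$ can be causally simulated from the other at cost at most $\varepsilon(\hat\mu)$, where
$$\mathbb E\,\varepsilon(\hat\mu)\le4\eta s+\frac{K(\mu)}{4\eta n}.$$
The simulations do not depend on $w$. They are *local*: the map $g_i$ depends on the two models only through their mechanisms on $\mathrm{An}(i)$. Moreover,
$$\mathbb E\,W_G(\mu,\hat\mu)\le\tfrac12\sqrt{\ell K(\mu)/n}.$$

*Proof.* See Appendix B.3.

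**The adapter.** These simulations use the unknown $\mu$. To remove it, suppose that we hold $n$ training observations, which define $\hat\mu$, and $n-1$ further calibration observations. For a new observation $X$, consider two more maximum likelihood models:

- $\check\mu$, fitted to the calibration observations together with $X$;
- $\bar\mu$, fitted to all $2n$ observations.

The *$G$-causal adapter* $\Phi$ passes $X$ through the simulation of $\bar\mu$ from $\check\mu$, and then through the simulation of $\hat\mu$ from $\bar\mu$. Both are taken from Theorem 4.2, with $\bar\mu$ in the role of $\mu$ and
$$\eta=\min\Big\{\frac12,\ \frac1{2p^2\sqrt{sn}}\Big\}.$$

**Theorem 4.3 (Exact online transfer).** The output $\Phi_i(X)$ depends only on $X_{\mathrm{An}(i)}$, the stored observations and an independent seed. Suppose that all observations are independent with law $\mu$. Then, given the training sample, $\Phi(X)$ has exactly the law $\hat\mu$. Under Assumption 2.1,
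$$\mathbb E\,|X-\Phi(X)|_w\le\frac{11}{p^2}\sqrt{\frac sn}.$$

*Proof.* See Appendix B.4.

A policy trained on $\hat\mu$ can thus be deployed on inputs with exactly its training distribution. Let $\hat h_Q$ be an optimal policy for $\hat\mu$. For a test observation $X\sim\nu$, define
$$\mathrm{Reg}_Q(\nu)=\mathbb E\big[Q(X,\hat h_Q(\Phi(X)))\ \big|\ \text{training sample}\big]-\mathcal V_Q(\nu).$$
The stored observations are always drawn from $\mu$.

**Corollary 4.4 (Robust regret).** Under Assumption 2.1,
$$\mathbb E\sup_Q\mathrm{Reg}_Q(\mu)\le13\,p^{-2}\sqrt{s/n}.$$
Suppose also that vertex $1$ is the only root, and let $\mathcal I(\mu)$ consist of the models obtained by replacing $\mu_1$ with any law on $S_1$. Then, over the problems in which every action observes the root,
$$\mathbb E\sup_Q\sup_{\nu\in\mathcal I(\mu)}\mathrm{Reg}_Q(\nu)\le13\,p^{-3}\sqrt{s/n}.$$

*Proof.* Since $\Phi(X)\sim\hat\mu$ given the training sample,
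$$\mathrm{Reg}_Q(\mu)\le\Delta(\mu,\hat\mu)+\mathbb E\big[|X-\Phi(X)|_w\mid\text{training sample}\big].$$
Theorems 3.4 and 4.3 give the first bound.

If every action observes the root, a policy can be optimized separately for each root value. Hence $\mathrm{Reg}_Q(\nu)=\sum_x\nu_1(x)r_x$, where $r_x$ is the regret when $X_1=x$. We have $r_x\ge0$, because $\hat h_Q\circ\Phi$ is a randomized policy. The second bound follows from $\nu_1\le\mu_1/p$. ∎

**Remark 4.5.** Let $T$ be the set of strict descendants of a vertex $v$, and apply the corollary to the subtree rooted at $v$. Then $\mathcal I(\mu)$ is the restriction to this subtree of the interventional class of Visentin and Cheridito (2025). Some overlap condition is necessary for such a guarantee, since an intervention may select a state of $v$ that never occurred in the data.

## 5 Examples

### 5.1 Trading with transaction costs

Let $X_1,\dots,X_d$ be a time-inhomogeneous Markov chain of market states with overlap $p$, and let $R_t(X_t)\in[-\frac12,\frac12]$ be the return at date $t$. A trader chooses positions $a_t$ from a finite subset of $[-1,1]$ after seeing $X_1,\dots,X_t$. Consider
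$$Q(x,a)=\varphi\Big(\frac1d\sum_{t<d}a_tR_{t+1}(x_{t+1})-C(a)\Big),$$
where $\varphi$ is 1-Lipschitz and $C$ is an arbitrary path-dependent trading cost. This loss satisfies Definition 3.1 with uniform weights. By Corollary 4.4, expected regret $\varepsilon$ is reached with $O(p^{-4}\varepsilon^{-2})$ paths, whatever the number of dates.

### 5.2 Resampling without the graph

The empirical measure has no such guarantee. Let the $X_t$ be independent fair bits, take uniform weights, and let $Q(x)$ be the distance from $x$ to the nearest training path. Its value under the empirical measure is $0$. Under $\mu$ it is at least $\frac12-\sqrt{\log n/(2d)}$, by the sub-Gaussian maximal inequality. Resampling whole paths therefore needs exponentially many observations in $d$.

**Scope.** The results are statistical and do not bound the computation needed to optimize under $\hat\mu$. We do not claim that the powers of $p$ are optimal. Whether overlap can be replaced by a bound on $|\mathcal X|$ in the first inequality of Theorem 3.4 remains open.

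## A Auxiliary results

**Lemma A.1 (Coalescence).** Let $Y,Z$ be random elements of $\prod_iS_i$, with $Y_0=Z_0$. Suppose that, given $(Z_{i^-},Y_{i^-})=(x,x')$ with $x\ne x'$, the pair $(Z_i,Y_i)$ has law $P_i(x,\cdot)\otimes P_i(x',\cdot)$. Then
$$\mathbb E|Y-Z|_w=\sum_i\mathbb E\big[1_{\{Y_{i^-}=Z_{i^-}\}}D_i(Z_i,Y_i)\big].\tag{4}$$
Under Assumption 2.1, $K(\mu)\le p^{-4}$.

*Proof.* By (2),
$$\mathbb E D_i(Z_i,Y_i)=w_i\,\mathbb P(Y_i\ne Z_i)+\sum_{j:\,j^-=i}\mathbb E\big[1_{\{Y_i\ne Z_i\}}D_j(Z_j,Y_j)\big].$$
Summing over $i$ and rearranging gives (4). For two independent samples of $\mu$, identity (4) yields
$$\sum_i\sum_{x}\mu_{i^-}(x)^2\sum_{z,z'}P_i(x,z)P_i(x,z')D_i(z,z')\le1.$$
Each term of $K(\mu)$ is at most $p^{-4}$ times the corresponding term of this sum. ∎

**Lemma A.2 (Edge counts).** Draw independent observations from a model $\mu$.

(a) The maximum likelihood model of $n$ observations is an $n$-noisy copy of $\mu$.

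(b) Given the maximum likelihood model of a sample, any specified observation in the sample has that model as its law.

(c) Given the maximum likelihood model $\bar\mu$ of $2n$ observations, the maximum likelihood model of any specified $n$ of them is an $n$-noisy copy of $\bar\mu$.

*Proof.* Arrange the sample as an array with one row per observation and one column per vertex. Given the first $i-1$ columns, $\hat P_i(x,\cdot)$ is the empirical law of $n\hat\mu_{i^-}(x)$ independent draws from $P_i(x,\cdot)$. This proves (a).

The maximum likelihood model and the edge counts determine each other. The probability of an array depends only on its edge counts, so given these counts the array is uniform among those that have them. Such arrays are built column by column: for each $x$, a prescribed multiset of values is assigned to the rows whose parent value is $x$. The number of possible assignments does not depend on the earlier choices. Hence each assignment is uniform given the earlier columns.

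It follows that a specified row follows the fitted mechanisms, which is (b). In (c), given the earlier columns, $\hat P_i(x,\cdot)$ is the empirical law of $n\hat\mu_{i^-}(x)$ draws without replacement from a population with law $\bar P_i(x,\cdot)$. Such averages are unbiased, and their variance is at most that of sampling with replacement. ∎

**Lemma A.3 (Buffer estimates).** Let $\hat\mu$ be an $n$-noisy copy of $\mu$ and let $U$ be the buffer process. Put $e_i(z)=\sum_{z'}J_i(z,z')$ and $\pi_i=\delta_{Z_i}+e_i$.

(a) The vector $e_i$ has total mass zero and $|e_i|\le\eta\mu_i$. For each realization of $\hat\mu$,
$$\mathbb E[\pi_i\mid U_{i^-}]=\begin{cases}\delta_{Z_{i^-}}P_i&\text{if $i$ starts a branch},\\ \pi_{i^-}P_i&\text{otherwise.}\end{cases}\tag{5}$$

(b) If $\eta>0$, then $\mathbb E|Y-Z|_w\le K(\mu)/(4\eta n)$.

(c) If $\eta=0$, then $\mathbb E|Y-Z|_w\le\frac12\sqrt{\ell K(\mu)/n}$.

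The expectations in (b) and (c) include the randomness of $\hat\mu$.

*Proof.* (a) The first claims follow from antisymmetry and (3). Let $e_i^\circ$ be the vector of row sums of $J_i^\circ$. It equals $0$ at the start of a branch and $e_{i^-}P_i$ otherwise. It suffices to show that, given $U_{i^-}$, the law of $Z_i$ is
$$P_i(Z_{i^-},\cdot)+e_i^\circ-e_i,$$
since $e_i$ is determined by $U_{i^-}$. In case 1 this is immediate. In case 2, antisymmetry of $O_i$ shows that the probability of $Z_i=z$ is
$$\hat P_i(x,z)+\sum_{z'}\big(O_i^+(z,z')-O_i^+(z',z)\big)=\hat P_i(x,z)+\sum_{z'}O_i(z,z').$$
The row sums of $F_i$ are $P_i(x,\cdot)-\hat P_i(x,\cdot)$, so the claim follows from $O_i=J_i^\circ+F_i-J_i$.

(b) The variable $U_{i^-}$ is generated from $\hat P_1,\dots,\hat P_{i-1}$ and independent randomness. Therefore (1) remains true when we also condition on $U_{i^-}$. By unbiasedness, $(Z,Y)$ satisfies the hypothesis of Lemma A.1 after averaging over $\hat\mu$. Thus
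$$\mathbb E|Y-Z|_w=\frac12\sum_i\mathbb E\sum_{z,z'}D_i(z,z')\,|O_i(z,z')|.\tag{6}$$
We bound the overflow using the quadratic energy
$$\|J\|_i^2=\sum_{z,z'\in S_i}D_i(z,z')\,\frac{J(z,z')^2}{\mu_i(z)\mu_i(z')}.$$

**Step 1: propagation does not increase the energy.** Suppose that $i$ does not start a branch. By Cauchy–Schwarz,
$$\frac{J_i^\circ(z,z')^2}{\mu_i(z)\mu_i(z')}\le\sum_{x,x'}\frac{J_{i^-}(x,x')^2}{\mu_{i^-}(x)\mu_{i^-}(x')}\,P_i(x,z)P_i(x',z').$$
Only pairs with $x\ne x'$ contribute, by antisymmetry. Multiplying by $D_i(z,z')$, summing and using (2) gives
$$\|J_i^\circ\|_i^2\le\|J_{i^-}\|_{i^-}^2.\tag{7}$$

**Step 2: the errors add little energy.** In case 2 and for $z\ne z'$, we have $F_i(z,z')=\hat P_if(x)$ with
$$f=P_i(x,z)1_{\{z'\}}-P_i(x,z')1_{\{z\}}.$$
This function satisfies $P_if(x)=0$ and $P_i(f^2)(x)\le P_i(x,z)P_i(x,z')$. Given $\mathcal G_{i-1}$, the event $\{Y_{i^-}=Z_{i^-}=x\}$ has probability at most $\hat\mu_{i^-}(x)$, which cancels that factor in the denominator of (1). Hence
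$$\sum_i\mathbb E\|F_i\|_i^2\le K(\mu)/n.\tag{8}$$
Since $F_i$ is centered given $\mathcal G_{i-1}$ and $U_{i^-}$, we also have
$$\mathbb E\|J_i^\circ+F_i\|_i^2=\mathbb E\|J_i^\circ\|_i^2+\mathbb E\|F_i\|_i^2.$$

**Step 3: overflow removes energy.** If an entry of $O_i$ is nonzero, the corresponding entry of $J_i$ has the same sign and attains the bound (3). Consequently,
$$\|J_i^\circ+F_i\|_i^2=\|J_i+O_i\|_i^2\ge\|J_i\|_i^2+2\eta\sum_{z,z'}D_i(z,z')\,|O_i(z,z')|.$$
Take expectations and sum over $i$. By (7), the buffer energies telescope along each branch, starting from zero. Together with (6) and (8), this gives $4\eta\,\mathbb E|Y-Z|_w\le K(\mu)/n$.

(c) Now $O_i=F_i$, and (6) and (8) still hold. By Cauchy–Schwarz,
$$\mathbb E|Y-Z|_w\le\frac12\Big(\sum_i\sum_{z,z'}\mu_i(z)\mu_i(z')D_i(z,z')\Big)^{1/2}\Big(\frac{K(\mu)}n\Big)^{1/2}.$$
The double sum is at most $\sum_i\bar w_i\le\ell$. ∎

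**Lemma A.4 (Removing the buffer).** Fix $\hat\mu$, let $0<\eta\le1/2$, and put $\theta=\eta/(1-\eta)$.

(a) The process $U$ can be causally simulated from $X\sim\mu$.

(b) A sample $X\sim\mu$ can be causally simulated from $U$.

Both simulations are local, and both satisfy $\mathbb P(X_i\ne Z_i)\le2\theta s$ for every $i$.

*Proof.* Treat the branches in the order of their first vertices. Fix one branch, label its vertices $1,\dots,m$, and label the parent of its first vertex $0$. Condition on all inputs, outputs and seeds of the earlier branches. These branches contain no descendant of the present one. The input on the present branch is therefore a Markov chain with its usual mechanisms, started from the input at $0$.

We construct an output with the correct law given the output at $0$, such that
$$\mathbb P(X_t\ne Z_t)\le2\theta\quad\text{for }t=1,\dots,m,\qquad\text{provided that }X_0=Z_0.\tag{9}$$
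This suffices. Multiplying the conditional laws of the branches gives the correct joint law, and the error bound follows because $\mathrm{An}(i)$ meets at most $s$ branches.

If $X_0\ne Z_0$, generate the output from its own mechanisms and ignore the input. Now suppose that $X_0=Z_0=x_0$. For this branch, redefine $\pi_0=\delta_{x_0}$, so that (5) reads $\mathbb E[\pi_t\mid U_{t-1}]=\pi_{t-1}P_t$ for every $t\ge1$. The stochastic matrices
$$\Lambda_t=(1-\theta)I+\theta\,\mathbf 1\mu_t$$
satisfy $\Lambda_{t-1}P_t=P_t\Lambda_t$.

**Part (a).** Put $\lambda_t=\pi_t\Lambda_t=(1-\theta)\pi_t+\theta\mu_t$, and write $\lambda_t^u$ for its value when $U_t=u$. Since $|e_t|\le\eta\mu_t$ and $\theta\ge\eta$, this is a probability vector with $\lambda_t\ge(1-\theta)\delta_{Z_t}$. Moreover,
$$\mathbb E[\lambda_t\mid U_{t-1}]=\lambda_{t-1}P_t.$$

With probability $\theta$, replace the input path $X_{0:m}$ by an independent path drawn from $\mu$. The resulting path $\tilde X$ is a Markov chain with mechanisms $P_t$ and initial law $\lambda_0$. Let $R_t$ be the mechanism of $U_t$. After seeing $\tilde X_t$, output $U_t=u$ with probability
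$$\frac{R_t(U_{t-1},u)\,\lambda_t^u(\tilde X_t)}{(\lambda_{t-1}P_t)(\tilde X_t)}.$$
These probabilities sum to one by the preceding identity.

Suppose inductively that $\tilde X_{t-1}$ has law $\lambda_{t-1}$ given $U_{0:t-1}$. Under the same conditioning, $\tilde X_t$ has law $\lambda_{t-1}P_t$. So $(U_t,\tilde X_t)=(u,x)$ has conditional probability $R_t(U_{t-1},u)\lambda_t^u(x)$. Thus $U_t$ has the correct mechanism, and $\tilde X_t$ has law $\lambda_t$ given $U_{0:t}$. In particular, $\mathbb P(\tilde X_t\ne Z_t)\le\theta$. Adding the probability of replacement gives (9).

**Part (b).** With probability $1-\theta$, let $(\tilde Z,\tilde\pi)=(Z,\pi)$. Otherwise let $\tilde Z_{0:m}$ be an independent path drawn from $\mu$, and let $\tilde\pi_t=\delta_{\tilde Z_t}$. In either case $|\tilde\pi_t-\delta_{\tilde Z_t}|\le\eta\mu_t$, and $\tilde\pi_t$ has conditional mean $\tilde\pi_{t-1}P_t$ given everything revealed up to time $t-1$. We construct $X$ so that
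$$\mathbb E[\tilde\pi_t\mid X_{0:t}]=\Lambda_t(X_t,\cdot).\tag{10}$$
This holds for $t=0$.

Assume (10) at time $t-1$ and condition on $X_{0:t-1}$. Let $q$ be the conditional law of $\tilde Z_t$. Define a matrix $M$ on $S_t\times S_t$ by
$$M(z,\cdot)=\mathbb E[\tilde\pi_t\mid X_{0:t-1},\ \tilde Z_t=z],$$
with $M(z,\cdot)=\delta_z$ if $q(z)=0$. Then
$$qM=\Lambda_{t-1}(X_{t-1},\cdot)P_t=P_t(X_{t-1},\cdot)\Lambda_t.\tag{11}$$

The rows of $M$ sum to one, and $|M-I|\le\eta\mathbf 1\mu_t$. Since $\mathbf 1\mu_t$ is idempotent, the Neumann series shows that $M$ is invertible with $|M^{-1}-I|\le\theta\mathbf 1\mu_t$. Therefore
$$A:=\Lambda_tM^{-1}\ \ge\ \Lambda_t-\theta\mathbf 1\mu_t=(1-\theta)I.$$
So $A$ is a stochastic matrix, and (11) says that $q=P_t(X_{t-1},\cdot)A$. After seeing $\tilde Z_t$, output $X_t=x$ with probability
$$\frac{P_t(X_{t-1},x)\,A(x,\tilde Z_t)}{q(\tilde Z_t)}.$$
Then $X_t$ has the correct mechanism, and $\tilde Z_t$ has law $A(X_t,\cdot)$ given $X_{0:t}$. The draw uses only $X_{0:t-1}$, $\tilde Z_t$ and a fresh seed. Hence
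$$\mathbb E[\tilde\pi_t\mid X_{0:t}]=(AM)(X_t,\cdot)=\Lambda_t(X_t,\cdot),$$
which is (10). Finally, $A\ge(1-\theta)I$ gives $\mathbb P(X_t\ne\tilde Z_t)\le\theta$, and (9) follows.

In both parts, every quantity used at a vertex $i$ is computed from seeds and from the inputs and mechanisms on $\mathrm{An}(i)$. The simulations are therefore causal and local. ∎

**Lemma A.5 (The constant of a fitted model).** If $\bar\mu$ is the maximum likelihood model of $m\ge2$ independent observations from $\mu$, then $\mathbb E K(\bar\mu)\le7K(\mu)$.

*Proof.* Let $\bar D_i$ be defined by (2) for $\bar\mu$. For observed states $z,z'$ at vertex $i$,
$$\mathbb E[\bar D_i(z,z')\mid\text{columns }1,\dots,i]=D_i(z,z').$$
This follows from (2) by backward induction on $i$, because distinct rows of $\bar P_j$ are independent and unbiased given the first $j-1$ columns. It remains to show that, for $z\ne z'$,
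$$\mathbb E\,\frac{\bar P_i(x,z)\bar P_i(x,z')}{\bar\mu_i(z)\bar\mu_i(z')}\le7\,\frac{P_i(x,z)P_i(x,z')}{\mu_i(z)\mu_i(z')},\tag{12}$$
where terms involving unobserved states are zero.

Expand $N_i(x,z)N_i(x,z')$ as a sum over ordered pairs of distinct observations. The left side of (12) becomes
$$m^3(m-1)\,\mu_{i^-}(x)^2P_i(x,z)P_i(x,z')\ \mathbb E\,\frac1{(2+B_1)^2(1+B_2)(1+B_3)}.$$
Here $B_1,B_2,B_3$ are binomial with $m-2$ trials and success probabilities $\mu_{i^-}(x)$, $\mu_i(z)$ and $\mu_i(z')$. For $B\sim\mathrm{Bin}(m-2,q)$, shifting the binomial sum by four gives
$$\mathbb E\,\frac1{(B+1)(B+2)(B+3)(B+4)}\le\frac1{(m-1)m(m+1)(m+2)\,q^4}\le(mq)^{-4}.$$
Thus $\mathbb E(B+1)^{-4}\le24(mq)^{-4}$ and $\mathbb E(B+2)^{-4}\le2(mq)^{-4}$. Hölder's inequality now gives (12) with the constant $\sqrt{48}<7$. ∎

## B Proofs

### B.1 Proof of Theorem 3.4

By Lemmas A.1 and A.2(a), Theorem 4.2 applies with $K(\mu)\le p^{-4}$. This gives the bound on $W_G$.

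For $\Delta$, take $\eta=1/(4p^2\sqrt{sn})$. If $\eta>1/2$, the asserted bound exceeds one and there is nothing to prove. Otherwise Lemma 3.3 gives $\Delta(\mu,\hat\mu)\le\varepsilon(\hat\mu)$, and
$$\mathbb E\,\varepsilon(\hat\mu)\le4\eta s+\frac1{4\eta np^4}=\frac2{p^2}\sqrt{\frac sn}.\qquad∎$$

### B.2 Proof of Theorem 3.5

We use Assouad's lemma in the following weighted form (see Tsybakov, 2009, Chapter 2). Let $(\mu_\omega)$ be a family indexed by $\omega\in\{0,1\}^I$, and let $\rho$ be a pseudometric with
$$\rho(\mu_\omega,\mu_{\omega'})\ge\sum_{u\in I}c_u|\omega_u-\omega'_u|.$$
Suppose that the laws of $n$ observations are within total variation $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then the minimax risk in $\rho$ is at least $\frac18\sum_uc_u$. Indeed, passing to the nearest member of the family at most doubles the error, and under the uniform prior each coordinate is then wrong with probability at least $1/4$.

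**The cases $s=1$ and $\ell=1$.** Put all weight on one tree and let each of its vertices copy the root. Give the root mean $1/2$ or $1/2+1/(4\sqrt n)$. The two models are at decision distance at least $1/(4\sqrt n)$, and Pinsker's inequality gives the total variation condition. Since $W_G\ge\Delta$, this proves the first bound when $s=1$ and the second when $\ell=1$.

**A family with rare jumps.** Let the roots be independent fair bits. At the other vertices put
$$X_i=\max(X_{i^-},\xi_i),$$
with independent $\xi_i\sim\mathrm{Bernoulli}(r_i)$. We take $r_i=0$ outside a set of *marked* vertices, of which each directed path contains at most $m$. Put
$$\kappa=10^{-4},\qquad r=\frac\kappa{2m},\qquad\delta=\min\Big\{1,\frac1{2\sqrt{nr}}\Big\},$$
and let $r_i\in\{r,(1+\delta)r\}$ at marked vertices.

We have $\mathbb P(X_i=1)\ge1/2$ and $\mathbb P(X_i=0)\ge(1-\kappa)/2$, so these models belong to $\mathcal M$. Changing one parameter gives relative entropy at most $2r\delta^2$ per observation, so the total variation condition holds. Also,
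$$mr\delta\ge\frac\kappa2\min\Big\{1,\sqrt{\frac mn}\Big\}.\tag{13}$$

**The bound for $W_G$.** Let $v_1,\dots,v_\ell$ be a longest path, with $\ell\ge2$, and put uniform weights on it. Take $m=\lfloor\ell/2\rfloor$ and mark $v_2,\dots,v_{m+1}$.

Let $\rho$ be the adapted Wasserstein distance between the marginals on this path, with cost $|\cdot|_w$. It satisfies the triangle inequality (Pflug and Pichler, 2014). Moreover $\rho\le W_G$, because a $G$-bicausal coupling restricts to a bicausal coupling on the path.

Consider any bicausal coupling of the paths of two members of the family, with parameters $(r_i)$ and $(r_i')$. Let $a$ be the probability that the paths ever differ. Just before a marked vertex $i$, both are still at $0$ with probability at least $1/4-a$. They then separate for the first time with conditional probability at least $|r_i-r_i'|$. Hence
$$a\ge\Big(\frac14-a\Big)\sum_i|r_i-r_i'|,\qquad\text{and so}\qquad a\ge\frac18\sum_i|r_i-r_i'|.$$

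After separation, one path is absorbed at $1$. By bicausality, the other stays at $0$ with conditional probability at least $1-\kappa\ge1/2$. The paths then differ on $v_{m+1},\dots,v_\ell$, which carry at least half the weight. Thus $\rho\ge\frac1{32}\sum_i|r_i-r_i'|$. Assouad's lemma and (13) give the second bound.

**The bound for $\Delta$.** Let $s\ge2$ and $m=s-1$. Choose a subdivided complete binary tree in $G$ with $2^m$ leaves, and give each of these leaves weight $2^{-m}$. Let $\mathcal B$ be its set of branching vertices, so that $\sum_{u\in\mathcal B}\bar w_u=m$.

Each $u\in\mathcal B$ has a left and a right side. Mark the first vertex on its left side, and index the corresponding noise $\xi_u$ and parameter $r_u$ by $u$. Let $L_u(x)$ and $R_u(x)$ be the fractions of ones among the weighted leaves on the two sides. For $\Sigma\subseteq\mathcal B$, define
$$g_u=\big(L_u-R_u-\tfrac34\big)^+,\qquad f_\Sigma=\max_{\substack{\mathcal A\subseteq\Sigma\\ \text{antichain}}}\ \sum_{u\in\mathcal A}\bar w_ug_u.$$
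The vertices of an antichain have disjoint sets of descendants, so $f_\Sigma$ is 2-Lipschitz for $|\cdot|_w$. We claim that, for all parameters in $[0,\kappa/m]^{\mathcal B}$,
$$\Big|\frac{\partial}{\partial r_u}\mathbb Ef_\Sigma-\frac{\bar w_u}8\,1_{\{u\in\Sigma\}}\Big|\le\frac{\bar w_u}{32}.\tag{14}$$

Let $X^0$ and $X^1$ be the configurations obtained by setting $\xi_u=0$ and $\xi_u=1$. The derivative in (14) is $\mathbb E\Gamma$, where $\Gamma=f_\Sigma(X^1)-f_\Sigma(X^0)$. The Lipschitz bound gives $|\Gamma|\le\bar w_u$, and $\Gamma=0$ if the root equals $1$.

For $v\in\mathcal B$, let $L_v^*$ and $R_v^*$ be the fractions obtained by forcing $X_v=0$ and $\xi_u=0$. Their means are at most $\kappa$. By the Efron–Stein inequality,
$$\operatorname{Var}L_v^*\le\frac\kappa m\Big(1+\sum_{j\ge0}2^j4^{-j-1}\Big)\le\frac{2\kappa}m.$$
Call $v$ *active* if $L_v^*>1/4$. By Chebyshev's inequality, this has probability at most $128\kappa/m$.

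If $v\ne u$ is inactive, then $g_v(X^0)=g_v(X^1)=0$. To see this, note that $X_v=1$ forces $L_v=R_v=1$. If instead $X_v=0$, then $L_v\le L_v^*+1/2\le3/4$, since $\xi_u$ affects at most half of the left side of $v$. Similarly, $g_u(X^0)=0$ if $u$ is inactive.

Let $\mathcal E$ be the event that $u$ and all its ancestors in $\mathcal B$ are inactive, so $\mathbb P(\mathcal E^c)\le128\kappa$. Suppose that $\mathcal E$ occurs and the root equals $0$. A jump on the path to $u$ would make an ancestor active, so $X_u=0$. Hence $g_u(X^1)=(\frac14-R_u^*)^+$.

On this event the strict ancestors of $u$ contribute nothing to $f_\Sigma$. The maximum therefore splits into a part at or below $u$ and a part that is the same for $X^0$ and $X^1$. It follows that
$$\Big|\Gamma-\bar w_u\big(\tfrac14-R_u^*\big)^+1_{\{u\in\Sigma\}}\Big|\le\sum_{\substack{v\in\mathcal B\\ \text{strictly below }u}}\bar w_v\,1_{\{v\text{ active}\}}.$$
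The right side has expectation at most $128\kappa\bar w_u$. Adding the contributions of $\mathcal E^c$ and of $R_u^*$ gives
$$\mathbb E\Big|\Gamma-\frac{\bar w_u}4\,1_{\{u\in\Sigma\}}1_{\{\text{root}=0\}}\Big|\le\Big(128+\frac54\cdot128+1\Big)\kappa\,\bar w_u\le\frac{\bar w_u}{32}.$$
This proves (14).

For two members $\mu,\mu'$ of the family, take $\Sigma=\{u:r_u>r_u'\}$. The function $Q=\frac14(f_\Sigma-f_{\mathcal B\setminus\Sigma})$ is an admissible loss without actions. Integrating (14) along the segment between the two parameter vectors gives
$$\Delta(\mu,\mu')\ge\mathbb E^\mu Q-\mathbb E^{\mu'}Q\ge\frac1{64}\sum_{u\in\mathcal B}\bar w_u\,|r_u-r_u'|.$$
By Assouad's lemma, the minimax risk is at least $mr\delta/512$. Since $m\ge s/2$, inequality (13) completes the proof. ∎

### B.3 Proof of Theorem 4.2

The sample $Y\sim\hat\mu$ is a coordinate of $U$. Conversely, $U$ can be causally simulated from $Y$ by drawing $U_i$ from its conditional law given $(U_{i^-},Y_i)$. This produces the correct joint law, because $Y_i$ has law $\hat P_i(Y_{i^-},\cdot)$ given $U_{i^-}$.

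Composing these maps with those of Lemma A.4 gives local causal simulations between $\mu$ and $\hat\mu$ in both directions. None of the constructions uses $w$. Since $\theta\le2\eta$, both simulations cost at most
$$\varepsilon(\hat\mu)=4\eta s+\mathbb E\big[|Y-Z|_w\mid\hat\mu\big].$$
Lemma A.3(b) gives the bound on its expectation.

For the last assertion, run the buffer process with $\eta=0$. Then $J=0$, and (5) shows that $Z_i$ has conditional law $P_i(Z_{i^-},\cdot)$. So $(Z,Y)$ is a $G$-bicausal coupling of $\mu$ and $\hat\mu$, and Lemma A.3(c) applies. ∎

### B.4 Proof of Theorem 4.3

The mechanisms of $\hat\mu$, $\check\mu$ and $\bar\mu$ on $\mathrm{An}(i)$ are determined by the stored observations and $X_{\mathrm{An}(i)}$. Both simulations are local, so $\Phi_i(X)$ depends only on these quantities and the seed.

By Lemma A.2(c), given $\bar\mu$, both $\check\mu$ and $\hat\mu$ are $n$-noisy copies of $\bar\mu$. Theorem 4.2 therefore applies to each of the two stages.

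Condition on the training sample and on $\check\mu$. This fixes all three models. By Lemma A.2(b) and the independence of the training sample, $X$ has conditional law $\check\mu$. The first stage thus produces a sample of $\bar\mu$, and the second a sample of $\hat\mu$. Averaging over $\check\mu$ shows that $\Phi(X)\sim\hat\mu$ given the training sample.

Finally, the triangle inequality, Theorem 4.2 and Lemmas A.1 and A.5 give
$$\mathbb E|X-\Phi(X)|_w\le2\Big(4\eta s+\frac{\mathbb EK(\bar\mu)}{4\eta n}\Big)\le8\eta s+\frac7{2\eta np^4}.$$
For $\eta=1/(2p^2\sqrt{sn})$, the right side equals $11p^{-2}\sqrt{s/n}$. If that value of $\eta$ exceeds $1/2$, the asserted bound exceeds one and holds trivially. ∎
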